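# MINIMIZING FISHER INFORMATION OVER MIXTURES OF STABLE LAWS: A THRESHOLD AT INDEX ONE HALF

Claude

*Autonomous unpublished manuscript*

SUMMARY: Bickel and Collins showed that the mixing distribution minimizing Fisher information is discrete under conditions which include analyticity of the kernel. We determine how much smoothness is needed for location mixtures of the symmetric stable law of index $\alpha<2$. The mixing distribution is either confined to $[-a,a]$, or is unrestricted and enters as a contamination of weight $\varepsilon$. If $\alpha\ge\frac12$, the minimizer has finite support for every $a$ and $\varepsilon$, although for $\alpha<1$ the kernel is not analytic. If $\alpha<\frac12$, the minimizer has an absolutely continuous component when $a$ is large or $\varepsilon$ is near 1, although the kernel is infinitely differentiable. The mass of this component tends to one as $a\to\infty$ or $\varepsilon\to1$.

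## 1. INTRODUCTION

Huber (1964) reduced minimax variance estimation of location to the minimization of the Fisher information $I(F)=\int (f')^2/f$ over a convex set of distributions. Bickel and Collins (1982) took for this set the mixtures $\int F(\cdot,\gamma)\,\nu(d\gamma)$ of a parametric family. Assuming among other things analyticity in $\gamma$, they proved that the support of the least favorable $\nu_0$ has no finite accumulation point. In their Remark 3.3 they judge these assumptions to be too strong. They also observe, from an example of Donoho (1978) with a discontinuous kernel, that smoothness cannot simply be dropped.

In this paper we locate the dividing line in the symmetric stable family. Let $K$ be the distribution with density $k$ and characteristic function $\exp(-|\xi|^\alpha)$. We consider two classes:

(A) $F=K*\nu$, where $\nu$ is a probability measure on $[-a,a]$;

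(B) $F=(1-\varepsilon)K+\varepsilon K*\nu$, where $0<\varepsilon<1$ and $\nu$ is a probability measure on $[-\infty,\infty]$.

For $\alpha=2$ these are examples (iii) and (ii)a) of Bickel and Collins, the latter being the problem of Mallows (1978). We show that, for $0<\alpha<2$, *the support of $\nu_0$ is finite for all $a$, or for all $\varepsilon$, if and only if $\alpha\ge\frac12$.*

In Section 2 we state a local theorem on solutions of Huber's optimality condition. It is proved in Sections 3 and 4, and applied to (A) and (B) in Section 5.

The usual proof of discreteness exhibits an analytic function $w$ which vanishes on the support. It was used for least favorable priors by Ghosh (1964) and for channel capacity by Smith (1971). The extensions to general noise by Tchamkerten (2004) and Fahs and Abou-Faycal (2018) retain analyticity assumptions. For stable laws this argument stops at $\alpha=1$. Quasi-analyticity does not extend it, since for $\alpha<1$ there are compactly supported functions as smooth as $k$. Nor is total positivity available, since $k$ is not log-concave. Our proof uses instead that $w$ and $\nu_0$ are both nonnegative and that their product is zero.

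The following heuristic explains the value $\frac12$. Suppose that near $x$ the atoms have spacing $2\pi/R(x)$. As $w$ arises from $\nu_0$ through two convolutions with $k$, it oscillates with amplitude about $\exp(-2R^\alpha)$. If this amplitude decays at the exponential rate $\tau=(2R^\alpha)'$, the convolutions shift the phase by $\alpha\tau R^{\alpha-1}$. The minima of $w$ must fall on the atoms, so the shift is an odd multiple of $\pi$. Hence

$$R'=\text{const}\cdot R^{2-2\alpha}.\tag{1.1}$$

The spacing reaches zero within a finite distance exactly when $\alpha<\frac12$.

The half-period shift appears in Li's (2026) count of the atoms of the optimal input for the Gaussian channel, where finiteness of the support was already known. Our argument for $\alpha<\frac12$ is related to the compact support theorems for variational problems of finite order of Berkovitz and Pollard (1967), and to the weighted energy method of Bernis (1984). No result of these three papers is used below.

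## 2. THE GENERAL RESULT

We use $C,c$ for positive constants which may change from line to line. The transform of $u$ is $\hat u(\zeta)=\int e^{-i\zeta x}u(x)dx$, with $\zeta=\xi+i\eta$. Put $c_\alpha=\cos(\pi\alpha/2)$ and $s_\alpha=\sin(\pi\alpha/2)$. A function is *flat* at a point if it vanishes there with all its derivatives.

For $0<\alpha<2$ we have (Zolotarev (1986), Chapter 2)

$$k(x)\asymp(1+|x|)^{-1-\alpha},\qquad |k^{(j)}(x)|\le C_j(1+|x|)^{-j}k(x).\tag{2.1}$$

If $\alpha<1$, then $k$ continues analytically from $(0,\infty)$ to each sector $|\arg z|\le\theta<\min(\pi,\pi/(2\alpha))$, and there

$$|k^{(j)}(z)|\le C^{j+1}j!^{1/\alpha}(1+|z|)^{-1-\alpha}.\tag{2.2}$$

For $|z|\le1$ this follows by rotating the rays in the inversion integral. For $|z|\ge1$ it follows from the convergent expansion of $k$ in the powers $z^{-1-l\alpha}$, $l\ge1$.

Let $\mu$ be a compactly supported probability measure and $\lambda$ a real number. Define

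$$f=k*\mu,\quad \psi=-f'/f,\quad V=\psi^2-2\psi',\quad h=\lambda-V,\quad w=k*h.\tag{2.3}$$

By (2.1), $|f^{(j)}|\le C_jf$. Thus $\psi$ and each of its derivatives are bounded uniformly in $\mu$. Also $V=O(x^{-2})$, so $w(\pm\infty)=\lambda$. Differentiating $f^2h$ gives

$$fh'+2f'h+2f'''-2\lambda f'=0.\tag{2.4}$$

Call $\mu$ *extremal* on an open interval $U$ if $w\ge0$ on $U$ and $w=0$ on $U\cap\operatorname{supp}\mu$. This is the form which Huber's condition takes in our examples.

**Theorem 1:** Let $0<\alpha<1$.

(i) If $w$ is flat at $x_0$, then $\mu\{x_0\}=0$.

(ii) Let $\alpha\ge\frac12$. If $\mu$ is extremal on $U$ and $w$ is flat at a point of $U$, then $w\equiv0$ on $U$.

(iii) Let $\alpha<\frac12$. For each $\theta>0$ there is $\delta=\delta(\alpha,\theta)>0$ with the following property. Suppose that $\mu$ is extremal and $|\psi|\le\delta$ on $(x_0-1/\delta,x_0+1/\delta)$, and that $\mu[x_0-1,x_0+1]\ge\theta f(x_0)$. Then $\mu$ has a continuous positive density on $(x_0-1,x_0+1)$.

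Before giving the proof we collect some tools. Until Section 5, $\alpha<1$, and $\varepsilon$ denotes a small number unrelated to (B).

The inverse of convolution with $k$ is not a local operator. We approximate it by the operator $P$ whose symbol is the Mittag-Leffler function

$$P(\zeta)=\frac2\alpha\sum_{j\ge0}\frac{\zeta^{2j}}{\Gamma(1+2j/\alpha)}.$$

Up to a bounded error, $P(re^{i\theta})$ is the sum of $\exp(r^\alpha e^{i\alpha(\theta+l\pi)})$ over the integers $l$ with $|\theta+l\pi|\le\pi/(2\alpha)$ (Erdélyi et al. (1955), §18.1). Hence, for some $c_0>0$,

$$\begin{aligned}
P(\zeta)&=e^{\zeta^\alpha}\big(1+O(e^{-c_0|\zeta|^\alpha})\big),&&|\arg\zeta|\le\pi/4,\\
|P(\zeta)|&\le Ce^{\operatorname{Re}\zeta^\alpha},&&\operatorname{Re}\zeta\ge0,\\
P(2\pm is)&=2e^{c_\alpha s^\alpha}\big(\cos(s_\alpha s^\alpha)+o(1)\big),&&s\to\infty.
\end{aligned}\tag{2.5}$$

Fix $\alpha'\in(\alpha,1)$. A *cutoff* is a compactly supported $\chi$ with $0\le\chi\le1$ and $|\chi^{(j)}|\le C^{j+1}j!^{1/\alpha'}$. For $p\ge0$ let $\mathcal A_p$ be the class of distributions $u$ such that, for every cutoff $\chi$ and some $C$,

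$$|\widehat{\chi u}(\xi)|\le C(1+|\xi|)^Ce^{-p|\xi|^\alpha}.\tag{2.6}$$

Membership is a local property, and analytic functions belong to every $\mathcal A_p$. The coefficients of $P$ are positive, so the corresponding series of derivatives converges on $\mathcal A_1$, in the sense of distributions, by dominated convergence. Thus $P$ is local, and maps $\mathcal A_{p+1}$ into $\mathcal A_p$. On $\mathcal A_2$ the series converges in $C^\infty$, and so preserves flatness.

**Lemma 2.1:** Let $p>0$.

a) $\mathcal A_p$ is an algebra. It is closed under differentiation and integration, and under taking reciprocals and square roots of positive elements.

b) If $u''=bu$ and $b\in\mathcal A_p$, then $u\in\mathcal A_p$.

c) If $u\in\mathcal A_p$ is flat at 0, then $u1_{x<0}\in\mathcal A_p$.

d) We have $f,h\in\mathcal A_1$ and $w\in\mathcal A_2$. Moreover $\mu-Pf\in\mathcal A_{c_0}$ and $h_*:=h-Pw\in\mathcal A_{1+c_0}$.

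**Proof:** a) The weight $\Omega(\xi)=(1+|\xi|)^{-C}e^{p|\xi|^\alpha}$ is submultiplicative up to a constant, because $\log\Omega$ is eventually increasing and concave. So the functions with $\int|\hat u|\Omega<\infty$, with the constants adjoined, form a Banach algebra. Since $\log\Omega=o(|\xi|)$, its maximal ideals are the points of $R\cup\{\infty\}$ (Gelfand, Raikov and Shilov (1964)). For reciprocals and square roots apply the holomorphic functional calculus to $1+\chi(u-1)$. The remaining assertions are immediate.

b) We may take $b$ compactly supported, so that $u$ is affine near $\pm\infty$. For a wide cutoff, $u_1=\chi u$ satisfies $u_1''=bu_1+r$ with $r\in\mathcal A_p$. With $\Omega_N=\min(\Omega,N)$ we get $\int\xi^2|\hat u_1|\Omega_N\le C\int|\hat u_1|\Omega_N+C$, uniformly in $N$. Absorb the large frequencies on the left and let $N\to\infty$.

c) Integration by parts bounds the transform of $\chi u1_{x<0}$ by $C|\xi|^{-j}\int|y|^j|\widehat{\chi u}(y)|dy$, for every $j$. Take $j$ nearest to $p\alpha|\xi|^\alpha$ and use Stirling's formula.

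d) Suppose that $\rho\in\mathcal A_q$ is a measure with $\int k\,d|\rho|<\infty$. By (2.2), $k*((1-\chi)\rho)$ is analytic inside any interval where $\chi=1$. Taking transforms of $k*(\chi\rho)$ and using (2.5), we get $k*\rho\in\mathcal A_{q+1}$ and $P(k*\rho)-\rho\in\mathcal A_{q+c_0}$. Apply this to $\mu$ with $q=0$ and then, in view of a), to $h$ with $q=1$. □

Finally, let $u$ be integrable, vanish on $(0,\infty)$, and have a transform obeying the bound in (2.6). Poisson's inequality for $\log|\hat u|$ gives

$$|\hat u(\zeta)|\le C(1+|\zeta|)^C\exp\{-p\operatorname{Re}(-i\zeta)^\alpha/c_\alpha\},\qquad \eta\ge0.\tag{2.7}$$

Note that $\operatorname{Re}(-i\zeta)^\alpha/c_\alpha\ge|\zeta|^\alpha$ for $\eta\ge0$.

## 3. PROOF OF (i) AND (ii)

Let $w$ be flat at $x_0=0$. We first separate $\mu$ into a smooth part and a part determined locally by $w$.

Put $u=\sqrt f$, so that $4u''=(\lambda-h)u$. Let $u_*$ solve $4u_*''=(\lambda-h_*)u_*$, with the same value and derivative at 0 as $u$. Then $u_*\in\mathcal A_{1+c_0}$, and near 0

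$$4\big(u_*^2(u/u_*)'\big)'=-uu_*Pw.$$

Writing $\partial^{-1}$ for $\int_0^x$, we obtain $f-u_*^2=-a_1\partial^{-1}a_2\partial^{-1}a_3Pw$, where

$$a_1=u_*(u+u_*)/4,\quad a_2=u_*^{-2},\quad a_3=uu_*,\qquad (a_1a_2a_3)(0)=f(0)/2.$$

Thus $\mu=m+P(f-u_*^2)$, where $m=\mu-Pf+P(u_*^2)$ is a $C^\infty$ function.

Take a small $\delta$ and a cutoff $\chi$ equal to 1 on $[-\delta,\delta]$ and supported in $[-2\delta,2\delta]$. Replace each $a_j$ by $\chi a_j$ and set

$$v=\chi w1_{x<0},\qquad g=-a_1\partial^{-1}a_2\partial^{-1}a_3Pv,\qquad \sigma=Pg.\tag{3.1}$$

These are supported in $[-2\delta,0]$, with $v\in\mathcal A_2$ and $g\in\mathcal A_1$. On $(-\delta,0)$ we have $\mu=m+\sigma$.

By (2.5) and (2.7), $\hat\sigma(is)=O(s^{-\infty})$; that is, it decreases faster than any power. Near 0, $\sigma$ and $(\mu-m)1_{x<0}$ differ by a distribution supported at 0. Its transform is a polynomial which tends to zero along the positive imaginary axis, so it vanishes. The same argument applies to the right of 0. Therefore $\mu\{0\}=0$, which proves (i), and

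$$\int_{0<\pm x<\delta}e^{-s|x|}\,(d\mu-m\,dx)=O(s^{-\infty}).\tag{3.2}$$

From now on $\alpha\ge\frac12$ and $\mu$ is extremal near 0. Flat points form a closed set, so for (ii) it suffices to show that $w$ vanishes near 0. Suppose not. By reflection we may assume that

$$0\in\operatorname{supp}v.\tag{3.3}$$

We derive a contradiction through four lemmas.

**Lemma 3.1:** The function $m$ is not flat at 0.

**Proof:** Suppose it is. Let

$$p(s)=\int e^{-s|x|}d\mu,\qquad q(s)=\int e^{-(s\vee1)|x|}|w|\,dx,$$

and let $p_\mp,q_\mp$ be the contributions of $x<0$ and $x>0$. By (3.2), $p(s)=O(s^{-\infty})$. We shall construct a function, holomorphic in a half-plane, whose boundary moments must all vanish, and show that one of them has positive real part.

Let $L(\zeta)=e^{\zeta^\alpha}$ for $\operatorname{Re}\zeta>0$, and $L(-\zeta)=L(\zeta)$. Define

$$F_-=\widehat{\mu1_{x<0}}/L,\qquad H_-=L\,\widehat{w1_{x<0}}$$

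in the upper half-plane cut along the imaginary axis. Define $F_+,H_+$ in the lower half-plane in the same way, using $x>0$.

Near $\pm\infty$, $V$ is holomorphic and $O(|z|^{-2})$ in a sector. Consequently the derivatives $w^{(j)}$, $j\ge1$, have $L^1$ norms at most $C^jj!^{1/\alpha'}$ outside a compact set. Together with Lemma 2.1, this allows us to apply (2.7) to $w'1_{x<0}$, with exponent 2, and likewise on the right. We get

$$|H_\pm(\zeta)|\le C|\zeta|^Ce^{-|\zeta|^\alpha}\quad(|\zeta|\ge1),\qquad |F_\pm(\zeta)|\le p(|\eta|)/|L(\zeta)|.\tag{3.4}$$

Since $w\ge0$ near 0, we also get $q(s)\le Cs^Ce^{-2s^\alpha}$ for large $s$. Thus

$$r(s)=(1+s)^3p(s)+(1+s)e^{2c_\alpha s^\alpha}q(s)$$

is $O(s^{-\infty})$. On the other hand $r(s)\ge e^{-o(s)}$, by (3.3).

Now $\hat f=F_-+F_+$. The transform $\hat h$ is a finite measure, equal to $H_-+H_+$ on $|\xi|\ge1$. Equation (2.4) becomes

$$\frac1{2\pi}\int(\xi+z)\hat f(z)\hat h(\xi-z)dz-2(\xi^3+\lambda\xi)\hat f(\xi)=0.$$

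For $\xi\ge2$ the left side is $E_-(\xi)+E_+(\xi)$, where

$$E_-(\zeta)=-2(\zeta^3+\lambda\zeta)F_-(\zeta)+\frac1{2\pi}(T_1+T_2+T_3+T_4),$$

$$\begin{aligned}
T_1&=\int_{|y|<1}(2\zeta-y)F_-(\zeta-y)\hat h(dy),&T_2&=\int_{\mathcal C_2}(\zeta+z)F_-(z)H_-(\zeta-z)dz,\\
T_3&=\int_{\mathcal C_3}(\zeta+z)F_+(z)H_-(\zeta-z)dz,&T_4&=\int_{\mathcal C_4}(2\zeta-y)F_-(\zeta-y)H_+(y)dy.
\end{aligned}$$

The paths are as follows:

- $\mathcal C_2$ consists of $(-\infty,1]$, the segment from 1 to $\zeta-1$, and the ray $\zeta+[1,\infty)$;
- $\mathcal C_3$ goes up the left side of the negative imaginary axis and down its right side;
- $\mathcal C_4$ goes from $-1-i\infty$ to $-1$ and from $1$ to $1-i\infty$.

The function $E_+$ is defined by exchanging the subscripts and reflecting $\mathcal C_3,\mathcal C_4$ in the real axis. To verify the decomposition, only the mixed products need attention. For $F_+(z)H_-(\xi-z)$, push the intervals $(-\infty,0)$, $(0,\xi-1)$ and $(\xi+1,\infty)$ down to $-i\infty$, as (3.4) permits. The half-lines attached at 0 give $T_3$. Those attached at $\xi\pm1$ give the term $T_4$ of $E_+$. The other mixed product is symmetric.

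On $\operatorname{Re}\zeta\ge2$ let $\mathcal E=-iPE_-$ above the real axis and $\mathcal E=iPE_+$ below it. The definitions agree on the axis. So $\mathcal E$ is holomorphic in the open half-plane, continuous on its closure, and of order at most $\alpha$.

We estimate $e^{c_\alpha s^\alpha}E_-(\zeta)$ at $\zeta=2+is$. All bounds in the following list include the factor $e^{c_\alpha s^\alpha}$.

1. The terms $T_1$, $T_4$ and the last ray of $T_2$ contribute $O(sp(s))=o(r(s))$.
2. At $z=-iy$, the integrand of $T_3$ is at most $Cr(s)(1+y)p(y)$.
3. Differentiation in $y$ shows that $\operatorname{Re}(y+is)^\alpha-y^\alpha\le c_\alpha s^\alpha-c\min(y,s)^\alpha$. So at $z=-y$ the integrand of $T_2$ is at most $Cr(s)(1+y)e^{-c\min(y,s)^\alpha}$. We use this for $0\le y\le s^3$. By (3.4), larger $y$ contribute $O(e^{-s})$.
4. At $z=1+iy$, $0\le y\le s$, the integrand of $T_2$ is at most $Cr(y)r(s-y)e^{-c\min(y,s-y)^\alpha}$. For fixed $B$, the range $s-y\le B$ contributes only $O(sp(s))$.

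There remain the bounded $z$ in $T_2$ and $T_3$. For these, $H_-(\zeta-z)$ equals $e^{(is)^\alpha}q_-(s)$, up to an arbitrarily small relative error and an additive error $O(e^{-cs})$. The integrals of $F_\mp/2\pi$ over these portions of the paths add up to a number which tends to $f(0)$ as the portions increase. Similarly $F_-(\zeta)$ is approximated by $e^{-(is)^\alpha}p_-(s)$.

Treat $E_+$ in the same way and use (2.5). Given $\varepsilon>0$, we obtain, for every large $B$ and all sufficiently large $s$,

$$\begin{aligned}
&\Big|\operatorname{Re}[\mathcal E(2+is)+\mathcal E(2-is)]-2\cos^2(s_\alpha s^\alpha)\big[f(0)se^{2c_\alpha s^\alpha}q(s)+2s^3p(s)\big]\Big|\\
&\qquad\le\varepsilon r(s)+C\int_B^sr(y)e^{-cy^\alpha}r(s-y)dy+e^{-c's}.
\end{aligned}\tag{3.5}$$

Only $c'>0$ and the lower limit for $s$ depend on $\varepsilon$ and $B$. The same estimates give $\mathcal E(2\pm is)=O(s^{-\infty})$. By the Phragmén–Lindelöf principle and Cauchy's theorem,

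$$\int_{-\infty}^\infty s^N\mathcal E(2+is)ds=0,\qquad N=0,1,\dots.\tag{3.6}$$

Let $\beta_j=\int_0^\infty s^jr(s)ds/j!$. Since $r\ge e^{-o(s)}$, the numbers $\beta_j^{1/j}$, $j$ even, are unbounded. Let $N\to\infty$ through even indices at which they set a record, and put $\rho=\beta_N^{1/N}\to\infty$. Then $\beta_j\le C\rho^j$ for all $j\le N$, using the Cauchy–Schwarz inequality for odd $j$.

Integrate against $s^N/N!$. The range $s\le N$ and the last term of (3.5) contribute $O(C^N)=o(\rho^N)$. For the convolution term, use the binomial theorem and split the $j$th integral at $y=j$:

$$\sum_{j\le N}\beta_{N-j}\int_B^\infty\frac{y^j}{j!}r(y)e^{-cy^\alpha}dy\le C\rho^N\Big[\sum_{j\ge0}e^{-c(B\vee j)^\alpha}+\sum_{j\ge1}(e/\rho)^j\Big].$$

Thus the total error is an arbitrarily small multiple of $\rho^N$.

It remains to see that the factor $\cos^2$ costs only a constant. Let $b(s)$ be either $s^{N+3}p(s)$ or $s^{N+1}e^{2c_\alpha s^\alpha}q(s)$. Since $p$ and $q$ are log-convex on $[1,\infty)$, $(\log b)''\ge-C/s$ for $s\ge N/2$. On an interval where $|\cos(s_\alpha s^\alpha)|<\frac12$, let $D\asymp s^{1-\alpha}$ be a quarter of the local period. Because $\alpha\ge\frac12$ we have $D^2\le Cs$, and hence

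$$b(s)\le C[b(s-D)+b(s+D)].$$

At $s\pm D$ the cosine exceeds $\frac12$ in modulus. So the main term in (3.5) contributes at least $c\rho^N$, contradicting (3.6). □

Thus $m(x)\sim c|x|^j$ as $x\uparrow0$, for some integer $j\ge0$. The coefficient is positive by (3.2). Decrease $\delta$ so that $m\ge c|x|^j$ on $(-\delta,0)$ and $\mu$ is extremal on a neighborhood of $[-2\delta,2\delta]$.

Let $W,H,G,\Sigma$ be the transforms of $v,Pv,g,\sigma$. Then $H=PW$ and $\Sigma=PG$, and all four moduli are even in $\xi$. Define

$$\omega(t)=-\log\int e^{tx}v(x)dx,\qquad \phi(t)=\omega(t)-t\omega'(t).$$

Since $v\ge0$, we have $|W(\xi+it)|\le e^{-\omega(t)}$, $\omega$ is concave, and $\phi$ is nondecreasing. By (3.3), $\omega(t)=o(t)$. By (2.7), $\omega(t)\ge(2/c_\alpha-o(1))t^\alpha$. Comparing $\omega(t)$ with $\omega(t^{2/\alpha})$ now gives $\omega'(t)\ge t^{-C}$ for large $t$.

As $v\mu=0$ and $v$ is flat at 0,

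$$\langle\sigma,e^{tx}v\rangle=-\int_{-\delta}^0e^{tx}vm\,dx+O(t^Ce^{-\delta t}).$$

By Jensen's inequality the integral is at least $c\,\omega'(t)^je^{-\omega(t)}$. Parseval's formula therefore yields our basic inequality: for large $t$ and $0\le\eta\le t$,

$$\int_{\operatorname{Im}\zeta=\eta}W(\zeta)\Sigma(it-\zeta)\,d\zeta\le-t^{-C}e^{-\omega(t)}.\tag{3.7}$$

The next two lemmas use the size of this integral, and the last uses its sign as well.

**Lemma 3.2:** $\omega(t)/t^\alpha\to\infty$.

**Proof:** For $A\ge2s_\alpha/c_\alpha$ and $p=1,2$ put

$$B_p=\min_{\xi\ge0}\operatorname{Re}[(p-iA)(\xi+i)^\alpha].$$

The minimum is attained only at $\xi_p=\cot\theta_p$, where $(1-\alpha)\theta_p+\arctan(A/p)=\pi/2$. As $A$ increases, $B_2$ increases continuously from $2/c_\alpha$ to $\infty$. If the lemma fails, we can thus choose $A$ with $B_2=\liminf\omega(t)/t^\alpha$.

In the closed first quadrant write $U\preceq u$ if $\log|U(\zeta)|\le u(\zeta)+o(|\zeta|^\alpha)$. Let

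$$u_p(\zeta)=\operatorname{Re}[(p-iA)(\max(\xi,\xi_p\eta)+i\eta)^\alpha].$$

We claim that $W\preceq-u_2$. For $\arg\zeta\ge\theta_2-o(1)$ this follows from $|W|\le e^{-\omega(\eta)}$. For smaller arguments, apply the Phragmén–Lindelöf principle to $W\exp\{(1-\varepsilon)(2-iA)\zeta^\alpha\}$, between the real axis and a ray close to $\arg\zeta=\theta_2$.

Since $\operatorname{Re}\zeta^\alpha$ increases with $\xi$, it follows that $H\preceq\operatorname{Re}\zeta^\alpha-u_2\le-B_1\eta^\alpha$. Fourier inversion on the line $\operatorname{Im}\zeta=\eta$ gives

$$\sup_xe^{\eta x}|Pv(x)|\le\exp\{-(B_1-o(1))\eta^\alpha\}.$$

By (3.1) the same bound holds for $g$, and hence for $|G(\xi+i\eta)|$. Since $g\in\mathcal A_1$, the argument used for $W$ gives $G\preceq-u_1$. Therefore

$$\Sigma\preceq-A\operatorname{Im}(\max(\xi,\xi_1\eta)+i\eta)^\alpha.$$

The equation for $\theta_2$ gives $B_2=(4+A^2)^{1/2}|\xi_2+i|^{\alpha-1}$ and $A=(4+A^2)^{1/2}\cos((1-\alpha)\theta_2)$. By strict concavity of $\log\cos$,

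$$A\xi_2^{\alpha-1}/B_2=\cos((1-\alpha)\theta_2)/(\cos\theta_2)^{1-\alpha}>1,$$

the value being $\infty$ if $\xi_2=0$. Choose $\xi_0>\xi_2$ with $A\xi_0^{\alpha-1}>B_2$.

In (3.7) take $\zeta=t(\xi+i(1-\varepsilon))$, with $\varepsilon$ small. For $0\le\xi\le\xi_0$, the logarithm of the modulus of the integrand, divided by $t^\alpha$, is asymptotically at most

$$-B_2(1-\varepsilon)^\alpha-A\operatorname{Im}(\xi_0+i\varepsilon)^\alpha=-B_2-\alpha\varepsilon(A\xi_0^{\alpha-1}-B_2)+O(\varepsilon^2).$$

For $\xi\ge\xi_0$ use the bound $-u_2(\xi+i(1-\varepsilon))$. It stays below $-B_2-c$ and decreases like $-2\xi^\alpha$. Hence $\liminf\omega(t)/t^\alpha>B_2$, a contradiction. □

We now compare $\omega$ with powers of $t$. Fix $\gamma>\alpha$, and for $\kappa>0$ let

$$\Theta(t)=\frac{\omega(t)}t+\kappa\int_1^ty^{\gamma-2}dy,\qquad\text{so that}\qquad \Theta'(t)=\frac{\kappa t^\gamma-\phi(t)}{t^2}.\tag{3.8}$$

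A *contact sequence* is a sequence of pairs $(\kappa,\tau)$ such that $\tau$ minimizes $\Theta$ on $[\tau/2,2\tau]$, $\tau\to\infty$, and $\kappa\tau^{\gamma-\alpha}\to\infty$. Given such a sequence, put $\Lambda(\xi)=2|\xi|^\alpha$ and define

$$n=\kappa\tau^\gamma=\Lambda(R),\qquad \ell=\Lambda'(R)=\frac{\alpha n}R,\qquad b=-\Lambda''(R)=\frac{\alpha(1-\alpha)n}{R^2}.$$

Write $\omega_0=\omega(\tau)$, $d=\omega'(\tau)$ and $s=\xi-R$. Since $\Theta'(\tau)=0$, we have $\omega_0=n+\tau d$. Also $d\to0$, $n=o(\tau)$ and $\tau=o(R)$.

Fix $0<\varepsilon\le\frac1{10}$. Let $t(\xi)$ be the point of $[(1-\varepsilon)\tau,(1+\varepsilon)\tau]$ nearest to $\tau(|\xi|/R)^{\alpha/\gamma}$. Put

$$\Gamma(\xi)=\tau\int_\tau^{t(\xi)}\frac{\Lambda(\xi)-\kappa y^\gamma}{y^2}dy,\qquad D(\xi)=\omega_0-\Lambda(\xi)+\Gamma(\xi).$$

The inequality $\Theta(t)\ge\Theta(\tau)$, at $t=t(\xi)$, says that

$$(\omega(t)-\Lambda(\xi))/t\ge D(\xi)/\tau.\tag{3.9}$$

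Since $\Gamma(R)=0$ and $\Gamma'=\Lambda'\cdot(1-\tau/t(\xi))$, we have for $\xi\ge0$

$$\Gamma=(1+O(\varepsilon))\frac{\alpha}{\gamma(1-\alpha)}\frac{bs^2}2\quad(|s|\le\varepsilon R),\qquad \Gamma\ge c_\varepsilon(n+\Lambda(\xi))\quad(|s|\ge\varepsilon R).\tag{3.10}$$

We claim that, for $2\varepsilon\tau\le\eta\le(1-2\varepsilon)\tau$,

$$\begin{aligned}
\log|W(\zeta)|&\le-\Lambda(\xi)-\eta D(\xi)/\tau+e,\\
\log|H(\zeta)|,\ \log|G(\zeta)|&\le-\tfrac12\Lambda(\xi)-\eta D(\xi)/\tau+b\eta^2/4+e,\\
\log|\Sigma(\zeta)|&\le-\eta D(\xi)/\tau+b\eta^2/2+e.
\end{aligned}\tag{3.11}$$

Here $e$ denotes an error which is $O(\tau^\alpha+\log(2+|\xi|))$ for all $\xi$ and satisfies

$$e\le C\big(\varepsilon+\sin(\pi\eta/\tau)\big)b\tau^2+O(\log R),\qquad |s|\le\varepsilon R,\tag{3.12}$$

with $C$ independent of $\varepsilon$.

To prove the first line, majorize $\log|W|$ by its Poisson integral in the strip of height $t=t(\xi)$. The upper edge has harmonic measure $\eta/t$, and there $\log|W|\le-\omega(t)$. On the lower edge use (2.6) with $p=2$. The harmonic measure has density

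$$\frac{\sin(\pi\eta/t)}{2t[\cosh(\pi y/t)-\cos(\pi\eta/t)]}$$

at $\xi+y$. This is even in $y$ and has second moment at most $Ct^2\sin(\pi\eta/t)$. Moreover

$$\Lambda(\xi+y)+\Lambda(\xi-y)-2\Lambda(\xi)\ge-C\min(|y|^\alpha,y^2|\xi|^{\alpha-2}).$$

With (3.9) this gives the bound for $W$, and (2.5) then gives the bound for $H$. In both, (3.12) holds for $|s|\le2\varepsilon R$.

Next, (3.1) gives

$$G(\zeta)=\iiint\frac{H(\zeta-y_1-y_2-y_3)}{(\zeta-y_1)(\zeta-y_1-y_2)}\prod_{j=1}^3\frac{\hat a_j(y_j)}{2\pi}dy_j.\tag{3.13}$$

The derivative of $\frac12\Lambda+\eta D/\tau$ with respect to $|\xi|^\alpha$ is $1-2\eta/t(\xi)$, which has modulus at most $1-2\varepsilon$. Since $a_j\in\mathcal A_1$, shifting the argument in the bound for $H$ still leaves a factor $C\prod e^{-\varepsilon|y_j|^\alpha}$. For shifts larger than $\varepsilon R$ this factor absorbs the error $O(\tau^\alpha)$. The bound for $G$ follows, and with it the bound for $\Sigma$.

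Put $\gamma_*=2\alpha/(2-\alpha)$, and note that $\alpha<\gamma_*<\alpha/(1-\alpha)$.

**Lemma 3.3:** If $\alpha<\gamma<\gamma_*$, there is no contact sequence with $\kappa\le1$.

**Proof:** For such a sequence $R\le\tau^{\gamma/\alpha}$, so $b\tau^2\asymp\tau^2R^{\alpha-2}\ge\tau^c$. Fix $\varrho$ with $1<\varrho<\alpha/(\gamma(1-\alpha))$, and let $A(\zeta)=W(\zeta)\Sigma(i\tau-\zeta)$. By (3.11),

$$\log|A|\le-\omega_0-\Gamma(\xi)+b(\tau-\eta)^2/2+e.\tag{3.14}$$

Consider the rectangle $|s|\le\varepsilon R$, $2\varepsilon\tau\le\eta\le(1-2\varepsilon)\tau$. If $\varepsilon$ is small, then on its boundary

$$\log|A|\le-\omega_0-\tfrac12\varrho bs^2+\tfrac12b(\tau-\eta)(\tau-\varrho\eta)+C\varepsilon b\tau^2+O(\log R).$$

On the horizontal edges this follows from (3.10) and (3.12). On the vertical edges it holds because $\Gamma-\frac12\varrho bs^2\ge cn$, while $b\tau^2=o(n)$. The right side is harmonic, so the inequality holds throughout the rectangle.

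Take $\eta=\frac12(1+1/\varrho)\tau$. Then $(\tau-\eta)(\tau-\varrho\eta)$ is a fixed negative multiple of $\tau^2$. So, for small $\varepsilon$, $|A|\le e^{-\omega_0-cb\tau^2}$ when $|s|\le\varepsilon R$. By (3.10) and (3.14), the other $\xi\ge0$ contribute at most $e^{-\omega_0-cn}$ to $\int|A|d\xi$. This contradicts (3.7). □

**Lemma 3.4:** Let $\gamma=\alpha/(1-\alpha)$. There is no contact sequence for which $b\tau^2\le n^{1/50}$ and $J=\tau\ell/2$ is a multiple of $2\pi$.

**Proof:** We average (3.7) over $t$ with a positive weight, and show that the average is positive. Take $\varepsilon=\frac1{10}$. Put $t=\tau+u$ and

$$N=n^{1/30},\qquad X=\sqrt b\,s,\qquad Y=\frac{\ell u}{\sqrt b\,\tau},\qquad \beta=\frac{\sqrt b\,\tau}2.$$

Then $|s|/R\asymp|X|/\sqrt n$ and $|u|/\tau\asymp|Y|/\sqrt n$. Also $\beta^2+\log R=o(N)$ and $N^{12}=o(\sqrt n)$.

*Amplitudes.* Let

$$\Psi(z)=-\frac{\omega_0}2+idz-\frac{bz^2}4-\frac{i\ell z^2}{2\tau}+\frac{ibz^3}{3\tau},$$

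and define entire functions $Q,Q_1$ by

$$H(R+i\tau/2+z)=e^{\Psi(z)}Q(z),\qquad G(R+i\tau/2+z)=\frac{f(0)}{2R^2}e^{\Psi(z)}Q_1(z).$$

Consider $z=s+iy$ with $X=O(N^4)$ and $|y|\le\tau/4$. There $\Gamma=\frac12bs^2+o(1)$ and $\Lambda=n+\ell s-\frac12bs^2+o(1)$. So the middle bound in (3.11) equals $\operatorname{Re}\Psi+o(N)$, and

$$|Q|,\ |Q_1|\le e^N.\tag{3.15}$$

In the same region $\Psi'=o(1)$ and $\operatorname{Re}\Psi'=O(\ell)$. Restrict (3.13) to $|y_j|\le\tau/\sqrt n$. Since $(\tau/\sqrt n)^\alpha\ge n^{1/4}$, this changes $Q_1$ by $O(e^{-N^2})$. On the remaining range $\ell|y_j|=o(|y_j|^\alpha)$. Dominated convergence and $(a_1a_2a_3)(0)=f(0)/2$ now give

$$Q_1(z)=(1+o(1))Q(z)+O\Big(\sup_{y'}|Q(z+y')-Q(z)|\Big)+O(e^{-N^2}),\tag{3.16}$$

the supremum being over real $|y'|\le3\tau/\sqrt n$.

*The integrand.* Let

$$A(\xi,t)=W(\xi+it/2)\,\Sigma(-\xi+it/2)\exp\Big\{\omega_0+du-\frac{Y^2}2-\frac{Y^2}{2N^6}\Big\}.$$

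This is entire in $t$, and $A(-\xi,t)=\overline{A(\xi,t)}$ for real $t$. By (3.7),

$$\operatorname{Re}\int_{-N^4}^{N^4}\int_0^\infty A\,d\xi\,dY<0.\tag{3.17}$$

Let $X$ and $Y$ be $O(N^4)$, with $Y$ possibly complex. By (2.5) and Taylor's formula,

$$P(\xi-it/2)/P(\xi+it/2)=\exp\{-iJ-i\beta(Y-X)+o(1)\}.$$

With $z=s+iu/2$ and $\tilde z=s+i\bar u/2$ we also have

$$\Psi(z)+\overline{\Psi(\tilde z)}=-\omega_0-du-X^2/2+XY+o(1).$$

The Taylor remainders in both formulas are $O(N^{12}/\sqrt n)$. Since $e^{-iJ}=1$,

$$A=\frac{f(0)}{2R^2}Q(z)\overline{Q_1(\tilde z)}\exp\Big\{-\frac{(Y-X)^2}2-i\beta(Y-X)-\frac{Y^2}{2N^6}+o(1)\Big\}.\tag{3.18}$$

For real $|Y|\le N^4$ and any $\xi\ge0$, (3.11) gives

$$\log|A|\le(u/\tau)(\Lambda(\xi)-n)-(t/\tau)\Gamma(\xi)+O(\beta^2)+e.$$

When $|s|\le\varepsilon R$, the first term is $O(|XY|)$ and $\Gamma\ge cX^2$. Together with (3.10), this shows that $|X|\ge C_1N^4$ contributes $O(e^{-cN^2})$ to $\int|A|d\xi$, if $C_1$ is large. By (3.15) and (3.18), the same is true of $N^4/2\le|X|\le C_1N^4$.

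*Slow variation of $Q$.* Put $Q_0(z)=Q(z)e^{-bz^2/(4N^6)}$ and $\Delta^2=\int_{|X|\le N^4}|Q_0(s)|^2ds$. Inequality (3.7) at $t=\tau$, with (3.15), (3.18) and the Cauchy–Schwarz inequality, gives

$$\Delta\ge e^{-2N}.\tag{3.19}$$

Let $\|\cdot\|$ be the $L^2(ds)$ norm over $|X|\le N^4/2$. By (3.15) and (3.19), $\|Q_0\|\sim\Delta$.

The function $z'\mapsto\log\|Q_0(\cdot+z')\|$ is subharmonic on the disc $|z'|\le\tau/4$. It is at most $\log\Delta$ on the real diameter and at most $\log\Delta+4N$ everywhere. The two-constants theorem in each half-disc gives $\|Q_0(\cdot+z')\|\le C\Delta$ for $|z'|\le\tau/N$. By Cauchy's estimates, $\|Q_0^{(j)}\|/j!\le C\Delta(N/\tau)^j$. Summing the Taylor series, we obtain

$$\Big\|\sup_{|z'|\le C\tau N^4/\sqrt n}|Q_0(\cdot+z')-Q_0|\Big\|=O(\Delta N^5/\sqrt n)=o(\Delta).\tag{3.20}$$

Shifts of this size change the factor $e^{-bz^2/(4N^6)}$ only by a factor $1+o(1)$.

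*The saddle point.* Fix $|X|\le N^4/2$. Restrict the $Y$ integral to $|Y-X|\le N$, and then move it to the segment $Y=X-i\beta+Z$, $-N\le Z\le N$. By (3.15) and (3.18), each operation causes an error $O(e^{-cN^2})$. On the new segment the exponent in (3.18) is

$$-\frac{Z^2}2-\frac{\beta^2}2-\frac{X^2}{2N^6}+o(1).$$

By (3.16) and (3.20), $e^{-X^2/(2N^6)}Q(z)\overline{Q_1(\tilde z)}$ differs from $|Q_0(s)|^2$ by $o(\Delta^2)$ in $L^1(ds)$, uniformly in $Z$. The double integral in (3.17) therefore equals

$$\frac{f(0)}{2R^2}\sqrt{2\pi}\,e^{-\beta^2/2}\Delta^2(1+o(1))+O(e^{-cN^2}).$$

By (3.19) its real part is eventually positive, a contradiction. □

**Completion of the proof of (ii):** Since $\omega(t)/t=\int_t^\infty\phi(y)y^{-2}dy$, Lemma 3.2 gives $\limsup\phi(t)/t^\alpha=\infty$.

Let $\alpha<\gamma<\gamma_*$. Choose $t_i\to\infty$ and $L_i\to\infty$ with $\phi(t_i)\ge L_it_i^\alpha$ and $L_i\le t_i^{\gamma-\alpha}$. Put $\kappa_i=L_it_i^\alpha(2t_i)^{-\gamma}\le1$. By (3.8), the corresponding $\Theta$ is strictly decreasing on $[t_i,2t_i]$. If it attained its minimum over $[t_i,\infty)$ for infinitely many $i$, the minimizers would form a contact sequence, contrary to Lemma 3.3. So for some $i$ we have $\Theta'(t)<0$, that is $\phi(t)>\kappa_it^\gamma$, at arbitrarily large $t$. As $\gamma$ was arbitrary,

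$$\limsup\phi(t)/t^{\gamma_0}=\infty\qquad\text{for all }\gamma_0<\gamma_*.\tag{3.21}$$

Now let $\gamma=\alpha/(1-\alpha)$. Then $J=\alpha(2/\kappa)^{1/\gamma}$ depends only on $\kappa$. Fix $\gamma_0\in(\alpha,\gamma_*)$ with $2/\gamma_0-2/\gamma_*<1/50$. Choose $t_i\to\infty$ with $\phi(t_i)/t_i^{\gamma_0}\to\infty$. Then choose $\kappa_i\sim t_i^{\gamma_0-\gamma}$ such that $J$ is a multiple of $2\pi$. For large $i$, $\Theta$ is again strictly decreasing on $[t_i,2t_i]$.

Because $\alpha\ge\frac12$, we have $\gamma\ge1$, and so $\Theta(t)\to\infty$. Hence $\Theta$ attains its minimum over $[t_i,\infty)$ at some $\tau\ge2t_i$. There $n\ge\tau^{\gamma_0}$, so these pairs form a contact sequence, and

$$b\tau^2\asymp\tau^2n^{-2/\gamma_*}\le n^{2/\gamma_0-2/\gamma_*}=o(n^{1/50}).$$

This contradicts Lemma 3.4. Thus (3.3) is impossible and (ii) follows. □

## 4. PROOF OF (iii)

Suppose that there are counterexamples with $\delta\to0$. Translate $x_0$ to 0 and multiply $\mu$ by a constant so that $f(0)=1$. This normalization does not affect $\psi$, $h$ or $w$. Limits below are along this sequence or a subsequence, and constants are uniform along it.

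*The limit.* Since $\psi\to0$ locally uniformly and $|f^{(j)}|\le C_jf$, we have $f\to1$ locally in $C^\infty$. Thus $V\to0$ locally and boundedly. As $w$ has a zero in $[-1,1]$, $\lambda\to0$, and $w\to0$ locally uniformly.

Since $\int k\,d\mu=1$, we may assume that $\mu\to\mu_\infty$ vaguely. Since $k'/k\to0$ at infinity, $k'*\mu_\infty=\lim f'=0$. The transform of $k'$ is smooth and nonzero away from the origin, so $\hat\mu_\infty$ is supported at 0 and $\mu_\infty$ is a polynomial. The condition $\int k\,d\mu_\infty<\infty$ makes it a constant $\theta_1$, and $\theta_1\ge\theta/2$.

*A local equation.* Write $P(\zeta)=p_0+p_1\zeta^2+2\zeta^4M(\zeta)$ with $M$ entire. Like $P$, the operator $M$ is local on $\mathcal A_1$. Let $\chi$ be a cutoff equal to 1 on $[-4,4]$, and put

$$v=\chi w,\qquad \tilde f=1+\chi(f-1),\qquad \sigma=-M\big(\tilde f(Pv)'+2\tilde f'Pv\big)'.$$

By (2.4), on $(-4,4)$,

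$$\mu-\sigma=(\mu-Pf)+p_0f-p_1f''+2\lambda Mf''-M(fh_*'+2f'h_*)'.\tag{4.1}$$

For any fixed cutoff $\chi_1$, the transform of $\chi_1f$ is uniformly $O(e^{-|\xi|^\alpha})$. So $\chi_1(f-1)\to0$ in the Banach algebra with weight $(1+|\xi|)^{-2}e^{|\xi|^\alpha}$, and a Neumann series bounds $1/f$ locally in this algebra. It follows that the estimates of Lemma 2.1 d) are uniform.

Hence $\hat\sigma$ has a uniform polynomial bound and tends to 0 pointwise. Moreover, after multiplication by a cutoff, the right side of (4.1) has a transform which is uniformly $O((1+|\xi|)^{-2})$. Thus $\mu-\sigma$ is continuous near $[-3,3]$ and converges uniformly to $\theta_1$ there. Eventually

$$\mu-\sigma\ge\theta/4\qquad\text{on }[-3,3].\tag{4.2}$$

It now suffices to prove that eventually $v=0$ on $[-1,1]$. For then $\sigma=0$ on $(-1,1)$, by locality.

*An energy inequality.* Let $R$ be large and $\tau=R^{1-\alpha}$. Let $|x_1|<2$ and $d=2-|x_1|$. Put $y(x)=v(x)/\cosh\tau(x-x_1)$. We claim that

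$$\langle\sigma,y\rangle\ge-e^{3R^\alpha}\Big(\int v\,e^{-\tau|x-x_1|/2}dx\Big)^2.\tag{4.3}$$

To see this, measure $x$ from $x_1$, and substitute $v=\frac12(e^{\tau x}+e^{-\tau x})y$ in

$$\langle\sigma,y\rangle=\int(My)'\big(\tilde f(Pv)'+2\tilde f'Pv\big)dx.$$

The two resulting terms are treated alike. For the first, put $z=e^{\tau x/2}y$ and $\zeta=\xi+i\tau/2$. The term is $\frac12\int A(\tilde fB+2\tilde f'B_0)$, where

$$\hat A=i\zeta M(\zeta)\hat z,\qquad \hat B=i\bar\zeta P(\bar\zeta)\hat z,\qquad \hat B_0=P(\bar\zeta)\hat z.$$

Let $S^2=\int_{|\xi|>R}\xi^{-2}e^{2|\xi|^\alpha}|\hat z|^2d\xi$ and $S_0=R^Ce^{(2R)^\alpha}\int|z|$. By (2.5), the norm of $A$ in the Sobolev space $H^2$, and the norms of $B$ and $B_0$ in $H^{-2}$, are at most $CS+S_0$. Since $\tilde f\to1$ in $C^3$, replacing $\tilde f$ by 1 causes an error $o(1)(S+S_0)^2$, uniformly in $R$.

Next,

$$2\pi\int AB\,dx=\int\zeta^2M(\zeta)P(\zeta)|\hat z(\xi)|^2d\xi.$$

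For $\xi>R$ the symbol is $(1+o(1))e^{2\zeta^\alpha}/(2\zeta^2)$ as $R\to\infty$. Its argument is at most $\alpha\tau\xi^{\alpha-1}+o(1)<1$ in modulus. Negative $\xi$ give the conjugate. Hence $\int AB\ge cS^2-S_0^2$, and (4.3) follows.

Now $y\ge0$ and $\int y\,d\mu=0$. Split $y$ by a cutoff which equals 1 on $[-2,2]$ and is supported in $[-3,3]$. On the inner part use (4.2). The outer part contributes $O(\tau^Ce^{-\tau d})$ to $\langle\mu-\sigma,y\rangle$, because the distributions $\mu-\sigma$ are locally bounded and of a fixed order. We obtain

$$\frac\theta4\int_{-2}^2y\,dx\le e^{3R^\alpha}\Big(\int v\,e^{-\tau|x-x_1|/2}dx\Big)^2+C\tau^Ce^{-\tau d}.\tag{4.4}$$

*Iteration.* Let $\Phi=0$ on $(-\infty,0]$, and for positive arguments let

$$\Phi'=\tfrac14\max\{R_0^{1-\alpha},(\Phi/25)^{(1-\alpha)/\alpha}\}.$$

Because $\alpha<\frac12$, $\Phi$ becomes infinite at a point which is $O(R_0^{2\alpha-1})$. Set $\Phi=\infty$ from there on. Fix $R_0$ so large that this point is less than 1, and that the estimates below hold for $R\ge R_0$. Consider the assertion

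$$v(x)\le\exp\{-\min(\Phi(2-|x|),25R^\alpha)\}\qquad\text{for all }x.\tag{4.5}$$

It eventually holds for $R=R_0$, since $v\to0$ uniformly.

Suppose that it holds for some $R\ge R_0$, and let $\Phi(2-|x_1|)\ge25R^\alpha$. The minimum in (4.5) has Lipschitz constant $\tau/4$. Therefore

$$v(x)\le e^{-25R^\alpha+\tau|x-x_1|/4},\qquad \tau d\ge100R^\alpha.$$

By (4.4), $\int_{-2}^2y\le Ce^{-47R^\alpha}$. On the other hand $v''$ is bounded, so $v(x_1+t)+v(x_1-t)\ge2v(x_1)-Ct^2$. Integrating over $|t|\le c\,v(x_1)^{1/2}\le\min(d,1/\tau)$ gives $v(x_1)^{3/2}\le C\int_{-2}^2y$. Hence

$$v(x_1)\le Ce^{-94R^\alpha/3}\le e^{-30R^\alpha}.$$

Thus (4.5) holds with $R^\alpha$ replaced by $\frac65R^\alpha$. By induction $v\le e^{-\Phi(2-|x|)}$, which vanishes on $[-1,1]$. □

## 5. EXAMPLES

We return to the classes (A) and (B) of Section 1. Both are convex and vaguely compact, so the minimum of $I$ is attained. Let $\nu_0$ be a minimizing mixing distribution and $F_0$ the corresponding mixture.

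**Theorem 2:**

a) If $\frac12\le\alpha<2$, then $\nu_0$ is supported by finitely many real points, in (A) for every $a>0$ and in (B) for every $\varepsilon\in(0,1)$.

b) If $0<\alpha<\frac12$, the mass of the absolutely continuous part of $\nu_0$ tends to 1, in (A) as $a\to\infty$ and in (B) as $\varepsilon\to1$.

*Remark 5.1.* At $\alpha=2$ the support is finite in (A) but denumerable in (B), by Theorem 3 of Bickel and Collins. So among the stable laws with $\alpha\ge\frac12$, only the normal requires infinitely many contaminating atoms.

*Remark 5.2.* Part b) shows that analyticity cannot be replaced by infinite differentiability, even when the kernel is positive and $k^{(j)}/k$ is bounded for every $j$. We do not determine the values of $a$ or $\varepsilon$ at which the continuous component first appears, nor the nature of the rest of $\nu_0$.

**Proof of Theorem 2:** Let $\mu=\nu_0$ in (A). In (B) let $\mu$ be the restriction to the real line of $(1-\varepsilon)\delta_0+\varepsilon\nu_0$. Define $f,\psi,V$ by (2.3).

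Huber's condition (see (2.3) of Bickel and Collins) is that $\int(2\psi'-\psi^2)(f_1-f)dx\ge0$ for every density $f_1$ in the class. Equivalently, $\nu_0$ is concentrated where $k*V$ equals its supremum $\lambda$ over the admissible locations. In (B) the locations $\pm\infty$ are assigned the value 0. Thus $w=\lambda-k*V$ is nonnegative at admissible locations and vanishes on the support of $\nu_0$.

In (A), $\lambda=\int Vf=-I(F_0)<0$, and $\mu$ is extremal on $(-a,a)$.

In (B) we claim that $\lambda>0$. Otherwise $k*V\le0$, and $y=k*\psi$ satisfies $y^2\le k*\psi^2\le2y'$ on the whole line. This forces $y\equiv0$ and then $\psi\equiv0$, which is impossible. It follows that $\nu_0\{\pm\infty\}=0$.

We next show that $\mu$ has compact support in (B). For $T>0$ write $f=f_1+f_2$, where $f_2$ comes from the locations $|\gamma|>T$. Let $\psi_j=-f_j'/f_j$. Since $\psi$ lies between $\psi_1$ and $\psi_2$,

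$$2\psi\psi_2-\psi^2\ge\psi_2^2-(\psi_1-\psi_2)^2\ge-C|\psi_1|.$$

By (2.1), $|\psi_1(x)|\le C/(1+(|x|-T)^+)$. Hence, for some $T_0$ independent of $T$,

$$\lambda\,\mu\{|\gamma|>T\}=\int Vf_2\le C\int|\psi_1|f_2\le C\mu\{T<|\gamma|\le T+T_0\}+\frac\lambda2\,\mu\{|\gamma|>T\}.$$

So the tails of $\mu$ decrease exponentially. Then (2.1) gives $V\to0$ and $w\to\lambda>0$ at infinity, and the support is compact. Thus $\mu$ is extremal on $(-\infty,0)$ and on $(0,\infty)$.

**Proof of a):** If the support is infinite, it has an accumulation point, and $w$ is flat there.

Let $1\le\alpha<2$. Writing $k$ as a convolution of $j$ equal stable densities gives $\int|k^{(j)}|\le(Cj^{1/\alpha})^j$. Since $h$ is bounded, $w$ is analytic. So $w\equiv0$, contrary to $w(\pm\infty)=\lambda\ne0$. This is the argument of Bickel and Collins.

Let $\frac12\le\alpha<1$. In (B), $w$ is not flat at 0, by Theorem 1(i). It is not flat anywhere else, by Theorem 1(ii) and $w(\pm\infty)>0$.

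In (A), Theorem 1(ii) shows that $w$ must be flat at an endpoint, say the right one. Translate this point to 0. By (2.2), $f$ and $h$ continue to bounded holomorphic functions on a sector $|\arg z|\le\theta$, $0<|z|\le\delta$, with $\theta>\pi/2$. For $|z|<\delta/2$ in this sector, $w$ is continued by

$$w(z)=\int_{-\infty}^zk(z-y)h(y)dy+\int_z^\infty k(y-z)h(y)dy.$$

The first path is polygonal with its corner at 0, and the second has its corner at $\delta$. On differentiation the boundary terms cancel, because $k$ is smooth and even. So $|w^{(j)}(z)|\le C^{j+1}j!^{1/\alpha}$. Flatness and Taylor's formula give

$$|w(z)|\le C\exp\{-c|z|^{-\alpha/(1-\alpha)}\}.$$

Since $\alpha/(1-\alpha)\ge1$ and the opening of the sector exceeds $\pi$, the Phragmén–Lindelöf principle gives $w\equiv0$ in the sector. The same deformation of paths shows that $w$ is analytic on $(0,\infty)$. Hence $\lambda=w(\infty)=0$, a contradiction.

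**Proof of b):** In both limits $I=I(F_0)\to0$. In (A), a smooth mixing density scaled to $[-a,a]$ gives $I\le C/a^2$. In (B), placing $\nu$ at infinity gives $I\le(1-\varepsilon)I(K)$.

Fix $\theta>0$ and take $\delta$ from Theorem 1(iii). In (A), extremality holds throughout $(j-1/\delta,j+1/\delta)$ unless $j$ is outside $[-a,a]$ or within $1/\delta$ of $\pm a$. In (B) it holds unless $|j|<1/\delta$. So the singular part of $\mu$ is carried by the intervals $[j-1,j+1]$, $j$ an integer, of the following three kinds. Recall that $\mu[j-1,j+1]\le Cf(j)$ and that $\log f$ is uniformly Lipschitz.

1. The point $j$ is within $1+1/\delta$ of $\pm a$ in (A), or of 0 in (B). Since $\sup f\le\int|f'|\le I^{1/2}$, these intervals have total mass at most $C_\delta I^{1/2}$.
2. We have $|\psi|>\delta$ somewhere within $1/\delta$ of $j$. Since $\psi$ is uniformly Lipschitz, $f(j)\le C_\delta\int_{|x-j|\le1+1/\delta}\psi^2f$. These intervals have total mass at most $C_\delta I$.
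3. We have $\mu[j-1,j+1]<\theta f(j)$. These intervals have total mass at most $\theta\sum_jf(j)\le C\theta$.

Thus the upper limit of the singular mass of $\mu$ is at most $C\theta$. As $\theta$ is arbitrary, this mass tends to zero, and so does the singular mass of $\nu_0$. □
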